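# An Incremental Gradient-Projection Method with Full Momentum: Convergence without Lipschitz Conditions and Sharp Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incremental gradient method with a momentum term of unlimited memory, applied to a sum of continuously differentiable functions over a closed convex set. We give an adaptive stepsize rule, using no problem constants and no full gradients, under which every cluster point of the iterates is stationary. This holds with no further assumption on the functions, for every momentum parameter in $[0,1)$ and every sequence of processing orders. It strengthens the main theorem of Tseng (1998) and answers a question left open there. If the objective is bounded below and the gradients are bounded and Lipschitz continuous near a level set, the same rule finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ passes. The bound becomes $O(\epsilon^{-3})$ if the momentum is zero, the order is fixed, or the set is polyhedral. Under a growth condition it becomes $O(\epsilon^{-2})$, with stepsizes bounded away from zero. All three exponents are sharp. In particular, on one fixed set in $\Re^4$, random reshuffling can be slower than a fixed order by a factor of order $1/\epsilon$.

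**Key words.** incremental gradient method, gradient projection, momentum, adaptive stepsize, random reshuffling, complexity

**AMS subject classifications.** 49M37, 90C26, 90C30, 90C60

## 1. Introduction

Let $f_1,\dots,f_m:\Re^n\to\Re$ be continuously differentiable and let $\mathcal X\subseteq\Re^n$ be nonempty, closed, and convex. We wish to minimize over $\mathcal X$ the function

$$f(x)=\sum_{i=1}^m f_i(x).\tag{1}$$

In neural network training, $f_i$ is the loss on the $i$th example and $\mathcal X$ restricts the weights. We measure stationarity by the residual $r(x):=[x-\nabla f(x)]^+-x$, where $[\cdot]^+$ is the projection onto $\mathcal X$.

The method under study starts from $x^0\in\mathcal X$ and $d^0=0$. Iteration $t$ is one pass through the functions, with a stepsize $\alpha_t>0$ and an order given by a permutation $\pi^t$ of $\{1,\dots,m\}$. For $i=1,\dots,m$,

$$x_1^t=x^t,\qquad x_{i+1}^t=x_i^t-\alpha_td_i^t,\qquad x^{t+1}=[x_{m+1}^t]^+,\tag{2}$$

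$$d_0^t=d^t,\qquad d_i^t=\nabla f_{\pi^t(i)}(x_i^t)+\zeta d_{i-1}^t,\qquad d^{t+1}=d_m^t.\tag{3}$$

Here $\zeta\in[0,1)$ is the momentum parameter. The order is *fixed* if $\pi^t$ does not depend on $t$. *Random reshuffling* draws the $\pi^t$ independently and uniformly.

Tseng [20, Proposition 3.4] proved convergence of this method with an adaptive stepsize rule when $\mathcal X=\Re^n$, the order is fixed, $\zeta^m<1/2$, and the gradients are bounded and Lipschitz continuous near a level set. His rule needs the Lipschitz constants and periodically evaluates $\nabla f$. Under a growth condition, he showed that the stepsizes stay away from zero provided that the first one is small and the gradients do not decay too fast. For constrained problems he truncated the momentum to one past gradient, and he asked whether the full momentum (3) could be retained [20, section 5].

Later work has lifted some of these restrictions. The closest is that of Qiu, Ma, and Milzarek [16], who allow all $\zeta\in[0,1)$ and arbitrary orders. They prove $\nabla f(x^t)\to0$ and an $O(\epsilon^{-3})$ bound, extending the bound of [13] for $\zeta=0$. They require $\mathcal X=\Re^n$, globally Lipschitz gradients, and stepsizes prescribed from the Lipschitz constant. The adaptive rules of [17] do not need the value of that constant, but they assume its existence and have no momentum. Solodov [18] treats nonvanishing stepsizes under a growth condition.

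For less smooth functions, stability and attraction results are given in [8], [9], [14], [19]. To conclude that all cluster points are stationary, this approach uses further hypotheses, such as bounded iterates with a Morse–Sard property, or definability. With constraints, an $O(\epsilon^{-3})$ bound is known for a different iteration without momentum [15]. Bounds of order $\epsilon^{-4}$ in expectation, up to logarithms, are known for projected momentum methods with independent or mixing samples [1], [11].

We keep the iteration (2)–(3) and replace only the stepsize rule. Our results are as follows.

1. Every cluster point is stationary, assuming only continuous differentiability, for all $\zeta$, all orders, and all $\mathcal X$ (Proposition 3.4). The convergence of the gradients in [20] extends to this setting with uniform continuity in place of Lipschitz continuity. This answers Tseng's question affirmatively.
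2. For Lipschitz gradients, the same rule needs $O(\epsilon^{-p})$ iterations with $p=2$, $3$, or $4$, without being told which case applies (Proposition 4.3). Under the growth condition its stepsizes stay away from zero without either proviso of [20].
3. These exponents cannot be lowered by another choice of bounded stepsizes (Propositions 5.2 and 5.4). Any two of momentum, reshuffling, and a nonpolyhedral constraint are compatible with $p=3$, but the three together force $p=4$.

To our knowledge, the first result and the separation in the third are new. Borrowed techniques are credited where they are used.

We write $\mathcal B(x,\rho)$ for the closed Euclidean ball and $\mathcal N(x)$ for the normal cone of $\mathcal X$ at $x$. We use freely that $[\cdot]^+$ is nonexpansive, that $y=[x]^+$ if and only if $x-y\in\mathcal N(y)$, and that $\mathcal N$ is monotone. We also use [6, Lemma 1]:

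$$\|[x-ag]^+-x\|\ge a\|[x-g]^+-x\|\qquad\forall x\in\mathcal X,\ g\in\Re^n,\ a\in[0,1].\tag{4}$$

## 2. Method description

Iteration $t$ yields, with no additional gradient evaluations, an approximate gradient, an approximate residual, and a path length:

$$g^t:=\sum_{i=1}^m\nabla f_{\pi^t(i)}(x_i^t),\qquad \hat r^t:=[x^t-g^t]^+-x^t,\qquad \ell_t:=\alpha_t\sum_{i=1}^m\|d_i^t\|.\tag{5}$$

The points $x_i^t$ and $x^{t+1}$ all lie within $\ell_t$ of $x^t$. The rule monitors the quantity

$$E_h:=f(x^h)+\sigma\sum_{t=0}^{h-1}\alpha_t\big(\|\hat r^t\|^2+\ell_t^2\big).\tag{6}$$

**Incremental gradient-projection method (with full momentum).**

*Step 0.* Choose $x^0\in\mathcal X$, $\eta>f(x^0)$, $\zeta\in[0,1)$, $\omega\in(0,1)$, $\sigma\in(0,1/48]$, $\bar\alpha>0$, $\mu>0$, and an integer $N\ge1$. Set $\kappa:=(\eta-f(x^0))\sqrt{\omega/\bar\alpha}$ and $\alpha_{-1}:=\bar\alpha$.

*Step 1.* For $s=0,N,2N,\dots$, try $\alpha=\alpha_{s-1},\omega\alpha_{s-1},\omega^2\alpha_{s-1},\dots$ in turn. A *trial* performs iterations $s,\dots,s+N-1$ of (2)–(3) from $(x^s,d^s)$ with stepsize $\alpha$. Accept the first trial for which

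$$\ell_t\le\mu\sqrt\alpha,\qquad t=s,\dots,s+N-1,\tag{7}$$

$$E_{s+N}\le\eta-\kappa\sqrt\alpha.\tag{8}$$

We call $x^0,x^N,x^{2N},\dots$ the *checkpoints*. By (8), $f<\eta$ at each of them.

Checking a cumulative descent condition periodically, and backtracking when it fails, is Tseng's idea [20]. The term $\ell_t^2$ is akin to a term in Grippo's test [7]. The essential change is the ceiling in (8), which rises by a multiple of $\sqrt\alpha$ whenever the stepsize is cut. These increments are summable. Yet they eventually exceed the temporary increase in $f$ caused by the momentum, which we show to be $O(\alpha\log(1/\alpha))$. This is why no problem constant is needed.

Some of our results use one of the following assumptions on the set

$$\mathcal X_\rho^\eta:=\{x\in\mathcal X: f(x)\le\eta\}+\mathcal B(0,\rho).$$

*Assumption U.* For some $\rho,G_0>0$, each $\nabla f_i$ is uniformly continuous and bounded in norm by $G_0$ on $\mathcal X_\rho^\eta$.

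*Assumption A.* Assumption U holds, each $\nabla f_i$ is Lipschitz continuous on $\mathcal X_\rho^\eta$ with constant $L/m$, and $f\ge f_*>-\infty$ on $\mathcal X$.

Assumption U is weaker than the hypotheses of [20] and holds automatically if the level set is bounded. Assumption A holds if each $f_i$ is bounded below and has a globally Lipschitz gradient, as in [16].

## 3. Global convergence analysis

In this section we prove the main convergence result, Proposition 3.4. A *run* is a string of consecutive iterations $t=k,\dots,h-1$ with a common stepsize $\alpha$. It may end with a rejected trial. For a run we write $\gamma:=\alpha/(1-\zeta)$. Summing (3) over $i$ gives $(1-\zeta)\sum_i d_i^t=g^t+\zeta(d^t-d^{t+1})$, so

$$x^{t+1}=[x^t-\gamma g^t-\gamma\zeta(d^t-d^{t+1})]^+.\tag{9}$$

If $\alpha$ is rejected, its *failed run* consists of all accepted iterations with stepsize $\alpha$ (possibly none), followed by the rejected trial.

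**Lemma 3.1.** *The method is well defined. If $\alpha$ is rejected in a trial that satisfies (7), then its failed run satisfies*

$$E_h-E_k>\kappa(\omega^{-1/2}-1)\sqrt\alpha.\tag{10}$$

*Proof.* Fix a checkpoint $x^s$ and let $\alpha\to0$. By continuity, the points of the trial tend to $x^s$ and its directions stay bounded. Hence $\ell_t=O(\alpha)$ and $E_{s+N}\to E_s<\eta$, so (7) and (8) eventually hold.

At the start of a failed run we have $E_k\le\eta-\kappa\sqrt{\alpha/\omega}$. For $k=0$ this follows from the choice of $\kappa$. For $k>0$ it follows from (8) and $\alpha_{k-1}\ge\alpha/\omega$. Since $E_h>\eta-\kappa\sqrt\alpha$, we obtain (10). □

**Lemma 3.2.** *Under Assumption U there is $D\ge G_0$, depending only on $G_0,\rho,\zeta,\mu,N$, that bounds the norms of all accepted directions. Every trial with $mD\sqrt\alpha\le\mu$ also has directions bounded by $D$, satisfies (7), and stays within $\rho/2$ of its checkpoint.*

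*Proof.* Let $\alpha_*:=(\rho/(2N\mu))^2$ and $D:=\max\{\mu/\sqrt{\alpha_*},\,G_0/(1-\zeta)\}$. In an accepted trial with $\alpha>\alpha_*$, (7) gives $\|d_i^t\|\le\mu/\sqrt\alpha\le D$. In one with $\alpha\le\alpha_*$, (7) keeps all points within $\rho/2$ of the checkpoint. Then (3) preserves the bound, because $G_0+\zeta D\le D$.

If $mD\sqrt\alpha\le\mu$, then $\alpha\le\alpha_*$. As long as the directions of the trial are bounded by $D$, its points are within $NmD\alpha\le\rho/2$ of the checkpoint, so the next direction is bounded by $D$ too. Finally, $\ell_t\le mD\alpha\le\mu\sqrt\alpha$. □

Call a run *$(\rho,L,D,\delta)$-regular* if its directions $d_0^t,\dots,d_m^t$ have norm at most $D$ and, for all $i$, all $k\le t\le h$, and all $x,x'\in\mathcal B(x^t,\rho)$,

$$\|\nabla f_i(x)\|\le D,\qquad \|\nabla f_i(x)-\nabla f_i(x')\|\le (L\|x-x'\|+\delta)/m.$$

The tolerance $\delta$ accommodates gradients that are merely continuous.

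The next lemma is the key estimate. The momentum term in (9) can be as large as the gradient term, and the projection prevents it from telescoping. We therefore follow a Moreau envelope of $f$, as in [4], along an extrapolated sequence, as in [11], [16]. The envelope parameter shrinks toward the end of the run so that we recover $f(x^h)$ itself. This last device is used for proximal stochastic gradient methods by Condat and Richtárik [3], who credit a related observation to Grimmer and Shen.

**Lemma 3.3.** *There are $C,\hat\alpha>0$, depending only on $m,\zeta,\rho,L,D$, such that every $(\rho,L,D,\delta)$-regular run with $\alpha\le\hat\alpha$ satisfies*

$$E_h-E_k\le\gamma\sum_{t=k}^{h-1}\Big(-\frac{\|r(x^t)\|^2}{96}+19\delta^2+C\gamma\Big)+C\gamma\log\frac1\gamma.\tag{11}$$

*Proof.* Let $G:=mD$ and $\bar\lambda:=\min\{1/(8L+16),\,\rho/(8G)\}$, and suppose $\gamma\le\bar\lambda$. For $k\le t\le h$ put

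$$z^t:=x^t-\gamma\zeta d^t,\qquad \lambda_t:=\min\{\bar\lambda,\gamma(h-t+1)\},$$

$$M_t:=\min_{y\in\mathcal X\cap\mathcal B(x^t,\rho)}\Big\{f(y)+\frac{\|y-z^t\|^2}{2\lambda_t}\Big\}.$$

Let $y^t$ be a minimizer and let $v^t:=(z^t-y^t)/\lambda_t$. Both $\ell_t$ and $\|z^t-x^t\|$ are at most $\gamma G$.

With $a=\|y^t-z^t\|$ and $b=\|x^t-z^t\|$, comparing $y^t$ with $x^t$ gives $a^2-b^2\le2\lambda_tG(a+b)$. Hence $a\le b+2\lambda_tG$, and

$$\|v^t\|\le3G,\qquad\|y^t-x^t\|\le4\lambda_tG\le\rho/2.\tag{12}$$

The ball constraint is thus inactive, so $v^t-\nabla f(y^t)\in\mathcal N(y^t)$. Also $y^t\in\mathcal B(x^{t+1},\rho)$ for $t<h$.

Fix $t<h$. Write $y,v,\lambda$ for $y^t,v^t,\lambda_t$, and put

$$\lambda':=\lambda_{t+1},\qquad e:=g^t-\nabla f(y),\qquad w:=(z^t-z^{t+1})/\gamma.$$

Then $\|e\|\le2G$ and $\|w\|\le3G$, and (9) says that $w-g^t\in\mathcal N(x^{t+1})$. Monotonicity gives $\langle w-v-e,\,x^{t+1}-y\rangle\ge0$. Since $x^{t+1}-y$ differs from $\lambda v$ by at most $2\gamma G$ in norm, we get

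$$\lambda\langle w,v\rangle\ge\lambda\|v\|^2-\lambda\|e\|\|v\|-16\gamma G^2.$$

Consequently,

$$\|z^{t+1}-y\|^2=\|\lambda v-\gamma w\|^2\le\lambda(\lambda-2\gamma)\|v\|^2+2\gamma\lambda\|e\|\|v\|+41\gamma^2G^2.$$

Use $y$ as a candidate in the definition of $M_{t+1}$. Since $\gamma\le\lambda'\le\lambda\le\lambda'+\gamma$,

$$\begin{aligned}M_{t+1}-M_t&\le\frac{\lambda}{2\lambda'}\Big((\lambda-\lambda'-2\gamma)\|v\|^2+2\gamma\|e\|\|v\|\Big)+\frac{21\gamma^2G^2}{\lambda'}\\&\le-\frac\gamma2\|v\|^2+2\gamma\|e\|\|v\|+\frac{21\gamma^2G^2}{\lambda'}\\&\le-\frac\gamma4\|v\|^2+4\gamma\|e\|^2+\frac{21\gamma^2G^2}{\lambda'}.\end{aligned}\tag{13}$$

Let $\xi:=\delta+2(L+1)\gamma G$. Regularity gives

$$\|e\|\le L(\lambda\|v\|+2\gamma G)+\delta\le\|v\|/8+\xi.$$

From $y=[y+v-\nabla f(y)]^+$ we obtain

$$\|\hat r^t\|\le2\|x^t-y\|+\|e\|+\|v\|\le(1+(L+2)\lambda)\|v\|+\xi\le\tfrac98\|v\|+\xi.$$

Thus $4\|e\|^2\le\|v\|^2/8+8\xi^2$ and $\|v\|^2\ge\|\hat r^t\|^2/3-\xi^2$. Substituting these in (13) yields

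$$M_{t+1}-M_t\le-\frac\gamma{24}\|\hat r^t\|^2+9\gamma\xi^2+\frac{21\gamma^2G^2}{\lambda_{t+1}}.\tag{14}$$

We now sum (14) over $t$. At the two ends, $M_k\le f(x^k)+\gamma G^2/2$ and, by (12) with $\lambda_h=\gamma$, $M_h\ge f(y^h)\ge f(x^h)-4\gamma G^2$. Moreover,

$$\sum_{t=k}^{h-1}\frac1{\lambda_{t+1}}\le\frac{h-k}{\bar\lambda}+\frac{1+\log(1/\gamma)}{\gamma}.$$

Each iteration adds at most $\gamma\|\hat r^t\|^2/48+\gamma^3G^2$ to the second term of (6). Finally, $\|\hat r^t-r(x^t)\|\le L\ell_t+\delta\le\xi$, so $\|\hat r^t\|^2\ge\|r(x^t)\|^2/2-\xi^2$. Together with $\xi^2\le2\delta^2+8(L+1)^2\gamma^2G^2$, these bounds give (11). □

We can now prove the main result. The idea is that a nonstationary cluster point would trap the iterates and force infinitely many cuts, whereas Lemma 3.3 shows that small stepsizes are never rejected near such a point.

**Proposition 3.4.** *Let $\{x^t\}$ be generated by the method of section 2, with any $\zeta\in[0,1)$ and any orders $\pi^t$.*

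(a) *Every cluster point $\bar x$ of $\{x^t\}$ satisfies $r(\bar x)=0$.*

(b) *Under Assumption U, either $\liminf_{t\to\infty}f(x^t)=-\infty$, or both $r(x^t)\to0$ and $\hat r^t\to0$.*

*Proof.* (a) By (7), each iterate is within $N\mu\sqrt{\bar\alpha}$ of the preceding checkpoint. Hence infinitely many checkpoints lie in a bounded set, on which $f$ is bounded. Then (8) gives

$$\sum_{t=0}^\infty\alpha_t\big(\|\hat r^t\|^2+\ell_t^2\big)<\infty.\tag{15}$$

If $\alpha_t$ is eventually constant, then $\hat r^t\to0$ and $\ell_t\to0$. Along a subsequence converging to $\bar x$ we have $g^t\to\nabla f(\bar x)$, so $r(\bar x)=0$.

Otherwise $\alpha_t\downarrow0$, and $\ell_t\to0$ by (7). Suppose that $\|r(\bar x)\|=2\epsilon>0$, and let $\delta:=\epsilon/100$. By continuity there are $\rho,G_0>0$ such that, for all $i$ and all $x,x'\in\mathcal B(\bar x,3\rho)$,

$$\|r(x)\|\ge\epsilon,\qquad\|\nabla f_i(x)\|\le G_0,\qquad\|\nabla f_i(x)-\nabla f_i(x')\|\le\delta/m.$$

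Let $I:=\{t:x^t\in\mathcal B(\bar x,\rho)\}$. For large $t\in I$ we have $\|\hat r^t\|\ge\epsilon-\delta$, so $\sum_{t\in I}\alpha_t<\infty$ by (15). We may therefore choose $t_0$ such that $\|x^{t_0}-\bar x\|\le\rho/2$, $\ell_t\le\rho$ for all $t\ge t_0$, and

$$\frac1{1-\zeta}\Big(\ell_{t_0}+mG_0\sum_{t\in I,\ t\ge t_0}\alpha_t\Big)\le\frac\rho2.\tag{16}$$

Suppose that $t_0,\dots,t\in I$. During these iterations, the $j$th direction after $d_1^{t_0}$ has norm at most $\zeta^j\|d_1^{t_0}\|+G_0/(1-\zeta)$. The stepsizes are nonincreasing, so $\ell_{t_0}+\dots+\ell_t$ is at most the left side of (16). Hence $t+1\in I$. By induction, $I$ contains all $t\ge t_0$, and all directions from $d_1^{t_0}$ onward are bounded by $D:=\|d_1^{t_0}\|+G_0/(1-\zeta)$.

Since $\alpha_t\downarrow0$, arbitrarily small $\alpha$ are rejected. Take one with $\alpha<\alpha_{t_0}$, $NmD\alpha\le\rho$, and $mD\sqrt\alpha\le\mu$. Its failed run starts after $t_0$. By the induction used in Lemma 3.2, the rejected trial stays in $\mathcal B(\bar x,2\rho)$, has directions bounded by $D$, and satisfies (7). The failed run is thus $(\rho,1,D,\delta)$-regular. For small $\alpha$ every summand in (11) is negative, so $E_h-E_k\le C\gamma\log(1/\gamma)=o(\sqrt\alpha)$. This contradicts (10).

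(b) Suppose that $\{f(x^t)\}$ is bounded below. Then (15) holds, and $\ell_t\to0$ as above. Eventually all points lie in $\mathcal X_\rho^\eta$, and uniform continuity gives $\hat r^t-r(x^t)\to0$. By Lemma 3.2, $\|x^{t+1}-x^t\|\le mD\alpha_t$. If $\sum_t\alpha_t<\infty$, then $\{x^t\}$ converges and (a) applies.

If $\sum_t\alpha_t=\infty$, then (15) gives $\liminf_t\|r(x^t)\|=0$, and we finish by a standard argument [12], [20]. If $\limsup_t\|r(x^t)\|>2\epsilon>0$, there are infinitely many disjoint intervals $[t,t')$ on which $\|r(x^\tau)\|\ge\epsilon$, with $\|r(x^t)\|>2\epsilon$ and $\|r(x^{t'})\|<\epsilon$. Since $r$ is uniformly continuous on $\mathcal X_\rho^\eta$, the distances $\|x^{t'}-x^t\|$ are bounded away from zero. So are the sums $\sum_{\tau=t}^{t'-1}\alpha_\tau$, contradicting (15). □

## 4. Convergence rate and stepsize analysis

In this section we bound the stepsizes from below and deduce complexity bounds. We first identify cases in which the term $C\gamma$ inside the sum in (11) can be reduced.

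For polyhedra we use the Lipschitz property of the Skorokhod map, also called the stop operator. This property is known [5], [10]. For completeness we prove the discrete form, using the Lyapunov function of [10].

**Lemma 4.1.** *If $\mathcal X$ is polyhedral, there is a constant $K_{\mathcal X}$ with the following property. Let $x^k=\tilde x^k\in\mathcal X$, and let $x^{t+1}=[x^t+a^t]^+$ and $\tilde x^{t+1}=[\tilde x^t+\tilde a^t]^+$ for $k\le t<h$. If the sums $b^t:=\sum_{j=k}^{t-1}(a^j-\tilde a^j)$ have norm at most $U>0$ for $k\le t\le h$, then $\|x^t-\tilde x^t\|\le K_{\mathcal X}U$ for these $t$.*

*Proof.* For $\mathcal X=\Re^n$ take $K_{\mathcal X}=1$. Otherwise describe $\mathcal X$ by finitely many inequalities with unit outer normals $\nu_j$. Let $V$ range over the subspaces spanned by subsets of these normals, including $\{0\}$, and let $Q_V$ be the projector onto $V^\perp$. Let $\theta$ be the least nonzero value of $\|Q_V\nu_j\|$. Define $c_0=0$, $c_{l+1}=(c_l^2+1+(1+c_l)^2/\theta^2)^{1/2}$, and

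$$\Psi(e):=\max_V\big\{\|Q_Ve\|^2+c_{\dim V}^2U^2\big\}.$$

Put $e^t:=x^t-\tilde x^t-b^t$. Then $e^t-e^{t+1}\in\mathcal N(x^{t+1})-\mathcal N(\tilde x^{t+1})$. This difference is therefore a nonnegative combination of vectors $\nu=\pm\nu_j$ with $\langle\nu,x^{t+1}-\tilde x^{t+1}\rangle\ge0$, and hence with $\langle\nu,e^{t+1}\rangle\ge-U$.

Let $V$, of dimension $l$, attain the maximum at $e=e^{t+1}$. Comparison with $\{0\}$ gives $\|e-Q_Ve\|\le c_lU$. Suppose that $\langle\nu,Q_Ve\rangle<0$ for one of these $\nu$. Then $\nu\notin V$ and $|\langle\nu,Q_Ve\rangle|\le(1+c_l)U$. Adjoining $\nu$ to $V$ lowers $\|Q_Ve\|^2$ by

$$\langle\nu,Q_Ve\rangle^2/\|Q_V\nu\|^2<(c_{l+1}^2-c_l^2)U^2,$$

contrary to maximality. Thus $\langle e^t-e,Q_Ve\rangle\ge0$, which gives $\Psi(e^t)\ge\Psi(e^{t+1})$. It follows that $\|e^t\|^2\le\Psi(e^t)\le\Psi(0)\le c_n^2U^2$, and we may take $K_{\mathcal X}=1+c_n$. □

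We also consider the growth condition of [20].

*Assumption B.* $\mathcal X=\Re^n$ and, for some $c_B$, $\max_i\|\nabla f_i(x)\|\le c_B\|\nabla f(x)\|$ for all $x\in\mathcal X_\rho^\eta$.

**Lemma 4.2.** *Consider a $(\rho,L,D,0)$-regular run with $\alpha$ sufficiently small.*

(a) *If $\zeta=0$, or the order is fixed, or $\mathcal X$ is polyhedral, then*

$$E_h-E_k\le\gamma\sum_{t=k}^{h-1}\Big(-\frac{\|r(x^t)\|^2}5+C\gamma^2\Big)+C\gamma.$$

(b) *If Assumption B holds and the run lies in $\mathcal X_\rho^\eta$, then $E_h-E_k\le C\gamma$.*

*The constant $C$ and the threshold for $\alpha$ depend only on $m,\zeta,\rho,L,D$ and, where relevant, on $K_{\mathcal X}$ or $c_B$.*

*Proof.* The value of $C$ may change from line to line. Suppose that we have $\tilde x^t\in\mathcal X$ and $\tilde g^t$ satisfying

$$\tilde x^{t+1}=[\tilde x^t-\gamma\tilde g^t]^+,\qquad\|\tilde x^t-x^t\|\le C\gamma.$$

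Put $\Delta_t:=\ell_t+\|\tilde x^t-x^t\|+\|\tilde g^t-g^t\|$, $q^t:=(\tilde x^t-\tilde x^{t+1})/\gamma$, and $e^t:=\tilde g^t-\nabla f(\tilde x^t)$. For small $\gamma$, both $\tilde x^t$ and $\tilde x^{t+1}$ lie in $\mathcal B(x^t,\rho)$, and $\|e^t\|\le C\Delta_t$. The projection gives $\langle\tilde g^t,q^t\rangle\ge\|q^t\|^2$. Hence, for $L\gamma\le1/2$,

$$f(\tilde x^{t+1})-f(\tilde x^t)\le-\gamma\|q^t\|^2+\gamma\|e^t\|\|q^t\|+\frac{L\gamma^2}2\|q^t\|^2\le-\frac\gamma2\|q^t\|^2+\gamma\|e^t\|^2.$$

By (4), $\|r(x^t)\|\le\|q^t\|+C\Delta_t$, so $\|q^t\|^2\ge\|r(x^t)\|^2/2-C\Delta_t^2$. Also,

$$\sigma\alpha(\|\hat r^t\|^2+\ell_t^2)\le\gamma\|r(x^t)\|^2/24+C\gamma\Delta_t^2,\qquad|f(\tilde x^t)-f(x^t)|\le C\gamma.$$

Summing over $t$ gives

$$E_h-E_k\le\gamma\sum_{t=k}^{h-1}\Big(-\frac{\|r(x^t)\|^2}5+C\Delta_t^2\Big)+C\gamma.\tag{17}$$

(a) If $\zeta=0$, take $\tilde x^t=x^t$ and $\tilde g^t=g^t$. If $\mathcal X$ is polyhedral, take $\tilde x^k=x^k$ and $\tilde g^t=g^t$. By (9), the sums in Lemma 4.1 equal $\gamma\zeta(d^t-d^k)$, so $\|\tilde x^t-x^t\|\le2K_{\mathcal X}D\gamma$. In both cases $\Delta_t\le C\gamma$.

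If the order is fixed, take $\tilde x^t=x^t$ and $\tilde g^t=g^t+\zeta(d^t-d^{t+1})$. We have

$$d^{t+1}=\zeta^md^t+\sum_{i=1}^m\zeta^{m-i}\nabla f_{\pi(i)}(x_i^t),$$

and $\|x_i^t-x_i^{t-1}\|\le C\gamma$ for $t>k$. Hence $\|d^{t+1}-d^t\|\le\zeta^m\|d^t-d^{t-1}\|+C\gamma$, and so $\Delta_t\le C(\gamma+\zeta^{m(t-k)})$. In all three cases (17) proves the claim.

(b) Take $\tilde x^t=x^t-\gamma\zeta d^t$ and $\tilde g^t=g^t$, as (9) permits. Let $Q:=\sum_{t=k}^{h-1}\sum_{i=1}^m\|d_i^t\|^2$ and $R:=\sum_{t=k}^{h-1}\|r(x^t)\|^2$. By convexity of $\|\cdot\|^2$ and Assumption B,

$$\|d_i^t\|^2\le\zeta\|d_{i-1}^t\|^2+\frac{(c_B\|r(x^t)\|+L\ell_t)^2}{1-\zeta}.$$

Since $\sum_t\ell_t^2\le m\alpha^2Q$, summation gives $Q\le C(1+R+\gamma^2Q)$. Thus $Q\le C(1+R)$ for small $\gamma$, and

$$\sum_t\Delta_t^2\le C\gamma^2(1+Q)\le C\gamma^2(1+R).$$

For small $\gamma$ the total coefficient of $R$ in (17) is negative, and the claim follows. □

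For $\epsilon\in(0,1]$, let $T(\epsilon)$ be the index of the first checkpoint with $\|r(x^s)\|\le\epsilon$.

**Proposition 4.3.** *Let Assumption A hold. Take $p=2$ if Assumption B holds. Otherwise take $p=3$ if $\zeta=0$, or the order is fixed, or $\mathcal X$ is polyhedral, and take $p=4$ in the remaining case. Then*

$$\alpha_t\ge c\,\epsilon^{p-2}\qquad\forall t<T(\epsilon),$$

*and the method reaches $x^{T(\epsilon)}$ within $C\epsilon^{-p}$ iterations, rejected ones included. Under Assumption B, moreover, $\alpha_t\ge c$ for all $t$ and $\sum_t\|\nabla f(x^t)\|^2<\infty$.*

*The constants $c,C>0$ depend only on $m,\zeta,\omega,\sigma,\bar\alpha,\mu,N,\kappa,\rho,L,G_0,\eta-f_*$ and, where relevant, on $K_{\mathcal X}$ or $c_B$.*

*Proof.* By Lemma 3.2, the failed run of any sufficiently small $\alpha$ lies in $\mathcal X_{\rho/2}^\eta$, is $(\rho/2,L,D,0)$-regular, and satisfies (7). Hence it satisfies (10). Under Assumption B this contradicts Lemma 4.2(b) for small $\alpha$, so no stepsize below a fixed threshold is ever rejected.

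Now let $p\in\{3,4\}$, and suppose that $\alpha\le c'\epsilon^{p-2}$ is rejected at a checkpoint with index $s<T(\epsilon)$. Each $x^t$ of the failed run is within $NmD\alpha$ of a checkpoint whose residual exceeds $\epsilon$ in norm. Since $r$ is $(2+L)$-Lipschitz on $\mathcal X_\rho^\eta$, we have $\|r(x^t)\|\ge\epsilon/2$ if $c'$ is small. For small $c'$, the summands in (11) (if $p=4$) or in Lemma 4.2(a) (if $p=3$) are then negative. Thus $E_h-E_k\le C\gamma\log(1/\gamma)$, which contradicts (10) if $c'$ is small enough. The stepsize bound follows with $c=\min\{\bar\alpha,\omega c'\}$.

At a checkpoint with $s<T(\epsilon)$, either $\ell_s>\rho$ or $\epsilon<\|\hat r^s\|+L\ell_s$. For every checkpoint index $h\le T(\epsilon)$, (8) therefore gives

$$\sigma\,\frac hN\,c\,\epsilon^{p-2}\min\Big\{\rho^2,\frac{\epsilon^2}{1+L^2}\Big\}\le\eta-f_*.$$

Hence $T(\epsilon)\le C\epsilon^{-p}$. Each rejected trial multiplies the stepsize by $\omega$, so these trials add only $O(1+\log(1/\epsilon))$ iterations.

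Under Assumption B, (15) and $\alpha_t\ge c$ show that $\|g^t\|$ and $\ell_t$ are square summable. The last claim follows because $\|\nabla f(x^t)\|\le\|g^t\|+L\ell_t$ for large $t$. □

## 5. Lower bounds for other stepsize rules

In this section we show that the exponents in Proposition 4.3 are inherent in the iteration (2)–(3). Fix $m\ge2$, $\zeta$, and an arbitrary bound $\bar\alpha$ on the stepsizes. A family of problems indexed by $\epsilon$ is *admissible* if, for each fixed value of $\eta-f(x^0)$, Assumption A holds with $\rho=1$ and with $L$, $G_0$, and $f(x^0)-f_*$ bounded independently of $\epsilon$.

Multiplying every $f_i$ by $a\in(0,1]$ has the same effect on the iterates as multiplying every stepsize by $a$. By (4), the new residual is at least $a$ times the old one in norm. In the proofs we may therefore take $\bar\alpha$ as small as we wish in terms of $m$ and $\zeta$.

As in other lower bounds for nonconvex problems [2], we make the iterates pass about $\epsilon^{-2}$ obstacles. Let $\delta\in(0,1/2]$ be a scale parameter and let $J:=\lceil\delta^{-2}\rceil$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Fix also a smooth function $\phi\ge0$, of some period $P>4$, with $\phi'\ge-1$ everywhere and $\phi'=1+2m/(1-\zeta)$ on $[0,4]$. Define

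$$\psi(S):=\int_0^S\big(1-\chi(\tau-JP)\big)\,d\tau,\qquad b(y,w):=\beta\delta^2\big(\chi(y/\delta)\phi(w/\delta)-\psi(w/\delta)\big).$$

Here $\beta\in(0,0.01]$ is independent of $\delta$ and so small that $0\le\partial_yb\le0.05\delta$. Uniformly in $\delta$, the function $b$ is bounded below, its Hessian is bounded, and its gradient is $O(\delta)$. Also $\partial_wb\ge-2\beta\delta$ everywhere, and

$$\partial_wb(y,w)=-\beta\delta\qquad\text{if }y\le2\delta,\ w\le JP\delta.\tag{18}$$

**Lemma 5.1.** *Let $\mathcal X=\mathcal X'\times\Re$ with last coordinate $w$, and let $x^0=0$. Suppose that $\partial_wf_i=\partial_wb(y,w)/m$ for all $i$, where $y$ is a function of the other coordinates. Call iteration $t$ open if $y<3\delta$ at all of $x_1^t,\dots,x_m^t$. If $\bar\alpha$ is small enough and*

$$\sum_{t<T,\ t\ \mathrm{open}}\alpha_t<\frac{1-\zeta}{2\delta^2},\tag{19}$$

*then $w\le JP\delta$ at $x^0,\dots,x^T$.*

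*Proof.* Let $S_t$ be the value of $w/\delta$ at $x^t$. For small $\bar\alpha$, $w/\delta$ stays within $1/2$ of $S_t$ during iteration $t$. The vector $\sum_id_i^t$ is a nonnegative combination of the gradients computed so far. Its total weight is at most $m/(1-\zeta)$, and each gradient of iteration $t$ has weight at least $1$. In particular, $S_{t+1}-S_t\le2\alpha_t/(1-\zeta)$.

Suppose that $t$ is not open and $S_t\in[1,3]+P\mathbb Z$. Then one gradient of iteration $t$ has $w$-component at least $2\beta\delta/(1-\zeta)$. All other gradients together contribute at least $-2\beta\delta/(1-\zeta)$. Hence $S_{t+1}\le S_t$.

Before $S_t$ can exceed $JP$, the $J$ intervals $[2,3]+jP$, $0\le j<J$, must therefore be covered by forward moves of open iterations. Under (19), these moves have total length less than $\delta^{-2}\le J$. □

Taking $f_i(w)=b(0,w)/m$ on $\Re$, we see at once from (18) and (19) that $p=2$ is sharp under Assumption B. For the other exponents we add a coordinate $u$ and split $f$ as

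$$f_i=f/m+h_iu,\qquad h_1=(m-1)H,\qquad h_2=\dots=h_m=-H.\tag{20}$$

**Proposition 5.2.** *Let $\mathcal X=\Re^2$ and $\zeta\in[0,1)$. There are $c>0$ and an admissible family such that, for small $\epsilon$, all orders, and all stepsizes in $(0,\bar\alpha]$, we have $\|r(x^t)\|>\epsilon$ for all $t\le c\epsilon^{-3}$.*

*Proof.* Take $x^0=0$, $\epsilon=\beta\delta/2$, $H=4/(1-\zeta)$, and

$$f(u,w)=\sqrt{1+u^2}+b(|u|,w).$$

This function is smooth because $\chi$ vanishes near $0$, and the family is admissible. If $|u|>2\delta$, then $|\partial_uf|\ge\delta$. Together with (18), this gives $\|r\|>\epsilon$ wherever $w\le JP\delta$.

Let $\bar d_i^t$ be generated by (3) with the numbers $h_j$ in place of the gradients. Since $|\partial_uf|\le2$, the $u$-component of $d_i^t$ is within $1/(1-\zeta)$ of $\bar d_i^t$. We claim that $|\bar d_i^t|\ge H/2$ for some $1\le i\le m-1$. For $m\ge3$ this follows from $|\bar d_2^t-\zeta\bar d_1^t|\ge H$. For $m=2$ we have $\bar d^{t+1}=\zeta^2\bar d^t\pm(1-\zeta)H$. Thus $|\bar d^t|\le H/(1+\zeta)$, and $|\bar d_1^t|\ge H-\zeta|\bar d^t|\ge H/2$.

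It follows that two consecutive points among $x_1^t,\dots,x_m^t$ differ in $u$ by at least $\alpha_t$. An open iteration, with $y=|u|$, therefore has $\alpha_t<6\delta$. So (19) holds for $T\le(1-\zeta)/(12\delta^3)$. □

For $p=4$, let $\zeta>0$ and consider the set

$$\mathcal X=\{(u,v,y,w)\in\Re^4:\ |u|\le v,\ y^2\le2v\},\tag{21}$$

which does not depend on $\epsilon$. Take $x^0=0$, $H=2\zeta^{1-m}/(1-\zeta)$, the splitting (20), and

$$f=v-0.45y^2-0.1\delta y+b(y,w).\tag{22}$$

On $\mathcal X$ we have $v-0.45y^2\ge0.05y^2$. Hence $f$ is bounded below and $y$ is bounded on level sets, uniformly in $\delta$, so the family is admissible.

The mechanism is as follows. Contact with the parabolic face keeps $y$ small, which leaves the obstacles open. Changes of order make the momentum move $u$, and the projection then lifts the iterate off that face unless $\alpha_t$ is of order $\delta^2$.

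Write $x^t=(u_t,v_t,y_t,w_t)$, $W_t:=y_t+\delta$, $Z_t:=0.8y_t+0.02\delta$, and $K:=4/(1-\zeta)$. Let $\tau_t$ be the $v$-component of $\alpha_t\sum_id_i^t$. Since $\partial_vf_i=1/m$, the ratio $\tau_t/\alpha_t$ depends only on $t$ and lies in $[1,1/(1-\zeta)]$.

**Lemma 5.3.** *Let $\bar\alpha\le1/(1300K^2)$. Then, for all $t$, we have $y_t\ge0$ and*

$$-0.2\tau_ty_t\le y_{t+1}-y_t\le K\alpha_tW_t.\tag{23}$$

*Moreover, there is a position $j_t$, determined by $\pi^0,\dots,\pi^{t-1}$ alone, such that $y_{t+1}-y_t\ge\tau_tZ_t$ whenever $\pi^t(j_t)\ne1$ and $\alpha_t\ge4W_t^2$.*

*Proof.* Write $x_{m+1}^t=(\hat u,\hat v,\hat y,\hat w)$, so that $\hat v=v_t-\tau_t$. We first show that, if $\hat y\ge y_t\ge0$, then

$$\min\{y_t,\ \hat y/(1+\tau_t)\}\le y_{t+1}\le\hat y.\tag{24}$$

Let $\nu\ge0$ be the multiplier of the constraint $y^2/2\le v$ in the projection. The optimality conditions give $y_{t+1}=\hat y/(1+\nu)$ and $v_{t+1}\ge\hat v+\nu$. If $y_{t+1}<y_t$, then $\nu>0$, so $v_{t+1}=y_{t+1}^2/2\le v_t$ and hence $\nu\le\tau_t$. This proves (24).

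Next we show by induction that every direction $d=d_1^t,\dots,d_m^t$ satisfies

$$Z_td_v\le-d_y\le KW_t/m,\tag{25}$$

where $d_v$ and $d_y$ are its components. Once (25) holds throughout iteration $t$, it gives $\tau_tZ_t\le\hat y-y_t\le K\alpha_tW_t$. Then (24) gives (23) and $y_{t+1}\ge0$.

Let $\theta:=K\bar\alpha\le(1-\zeta)/320$, and assume (25) for all earlier directions. For $t\ge1$, (23) gives $|y_t-y_{t-1}|\le\theta W_{t-1}\le50\theta Z_{t-1}$. Hence the preceding direction $d$, whether it belongs to iteration $t$ or $t-1$ or equals $d^0=0$, satisfies

$$(1-40\theta)Z_td_v\le-d_y\le\frac{KW_t}{m(1-\theta)}.$$

The current point has $y\in[y_t,y_t+\theta W_t]$. There $-\partial_yf\in[0.9y+0.05\delta,\,0.9y+0.1\delta]\subseteq[\tfrac98Z_t,\,2W_t]$. The new direction $d'$ has $d_v'=\zeta d_v+1/m$, and $d_v\le1/(m(1-\zeta))$. Therefore

$$-d_y'\ge Z_td_v'+Z_t\Big(\frac1{8m}-40\theta d_v\Big)\ge Z_td_v',\qquad-d_y'\le\frac{W_t}m\Big(\frac{\zeta K}{1-\theta}+2\Big)\le\frac{KW_t}m.$$

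This completes the induction.

Finally, suppose that $\pi^t(j)=1$. Since $\partial_uf=0$, the $u$-component of $\sum_id_i^t$ equals

$$A_t+mH(1+\zeta+\dots+\zeta^{m-j}),$$

where $A_t$ depends only on the earlier orders. For different $j$ these values differ by at least $mH\zeta^{m-1}\ge4/(1-\zeta)$. So, except for at most one position $j_t$, their absolute value is at least $2/(1-\zeta)$.

For $j\ne j_t$ we thus have $|\hat u-u_t|\ge2\tau_t$, and $\hat v+|\hat u|\ge\tau_t$ because $|u_t|\le v_t$. Projecting $x_{m+1}^t$ onto the larger set $\{|u|\le v\}$ leaves $\hat y$ unchanged and produces $v\ge(\hat v+|\hat u|)/2\ge\tau_t/2$. If $\alpha_t\ge4W_t^2$, then $\tau_t\ge\hat y^2$. The projected point then lies in $\mathcal X$ and so equals $x^{t+1}$. Hence $y_{t+1}=\hat y\ge y_t+\tau_tZ_t$. □

**Proposition 5.4.** *Let $\zeta\in(0,1)$ and let $\mathcal X$ be given by (21). There are $c>0$ and an admissible family such that, for small $\epsilon$, the statement*

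$$\|r(x^t)\|>\epsilon\qquad\forall t\le c\epsilon^{-4}$$

*holds in each of the following senses.*

(a) *It holds for one sequence of orders, independent of $\epsilon$, and all sequences of stepsizes in $(0,\bar\alpha]$.*

(b) *Under random reshuffling it holds with probability at least $1-\exp(-c\epsilon^{-2})$, for every rule that selects $\alpha_t\in(0,\bar\alpha]$ before $\pi^t$ is drawn.*

*Proof.* Use (22) with $\epsilon=\beta\delta/2$. We first check that $\|r(x)\|>\epsilon$ at every $x\in\mathcal X$ with $w\le JP\delta$. For $y\le2\delta$ this follows from (18).

Let $y>2\delta$ and suppose that $\|r(x)\|\le0.01\delta$. Write $x+r(x)=(u',v',y',w')$. Then $y'\ge0.995y>\delta$ and $-\partial_yf(x)\le0.95y\le0.96y'$. The curve $a\mapsto(a^2u',a^2v',ay',w')$ lies in $\mathcal X$. Its tangent $e=(2u',2v',y',0)$ at $a=1$ is therefore orthogonal to the normal vector $-\nabla f(x)-r(x)$. Hence

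$$\|r(x)\|\,\|e\|\ge\langle\nabla f(x),e\rangle\ge2v'-0.96(y')^2\ge0.08v'.$$

Since $\|e\|\le4v'+2v'/y'\le4v'/\delta$, we get $\|r(x)\|\ge0.02\delta$, a contradiction.

It remains to verify (19) for $T$ of order $\delta^{-4}$. In case (a), choose the orders recursively so that $\pi^t(j_t)\ne1$. In case (b), this event has conditional probability $1-1/m\ge1/2$. Let $\mathbb E_t$ denote expectation given the past and $\alpha_t$; in case (a) nothing is random.

Put $R_t:=(W_{t+1}-W_t)/W_t$. By Lemma 5.3, $|R_t|\le K\alpha_t$. If $\alpha_t\ge4W_t^2$, the lemma also gives

$$\mathbb E_tR_t\ge\frac{\tau_t(Z_t-0.2y_t)}{2W_t}\ge0.01\alpha_t.\tag{26}$$

Let $V_t:=\delta^2/W_t^2\in(0,1]$ and $\Delta_t:=V_{t+1}-V_t=V_t((1+R_t)^{-2}-1)$. Then $|\Delta_t|\le3K\alpha_tV_t\le1$ and $\Delta_t\le V_t(-2R_t+4R_t^2)$. Since $13K^2\bar\alpha\le0.01$,

$$\exp(\Delta_t)\le1+\Delta_t+\Delta_t^2\le1+V_t(0.01\alpha_t-2R_t).$$

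If $\alpha_t\ge4W_t^2$, we apply (26). Otherwise $\alpha_tV_t<4\delta^2$, and we use $|R_t|\le K\alpha_t$. In both cases,

$$\mathbb E_t\exp(\Delta_t)\le1-0.01\alpha_tV_t+9K\delta^2\le\exp(-0.01\alpha_tV_t+9K\delta^2).$$

Iterating this bound and using $V_T-V_0\ge-1$, we obtain

$$\mathbb E\exp\Big(0.01\sum_{t<T}\alpha_tV_t\Big)\le\exp(1+9K\delta^2T).$$

An open iteration has $V_t>1/16$. If (19) fails, then $\sum_{t<T}\alpha_tV_t\ge1/(8K\delta^2)$. For $T\le1/(14400K^2\delta^4)$, Markov's inequality bounds the probability of this event by $\exp(1-1/(1600K\delta^2))$. With Lemma 5.1, this proves (b). In case (a) the event is deterministic and the bound is less than $1$ for small $\delta$, so the event does not occur. □

Part (a) covers every rule that backtracks to an earlier pair $(x^s,d^s)$, since its accepted iterates obey (2)–(3) for some stepsizes.

The conclusion of (b) also extends to the rule of section 2, although its accepted stepsizes depend on the orders within a trial. By Proposition 4.3, these stepsizes are nonincreasing and take values in a fixed set of size $O(\log(1/\epsilon))$ before $T(\epsilon)$. There are only $\exp(O(\log^2(1/\epsilon)))$ such sequences of length at most $c\epsilon^{-4}$, so we may apply (b) to each and take a union bound. On this family, our method therefore needs $\Theta(\epsilon^{-4})$ iterations under random reshuffling, with probability tending to one, and $O(\epsilon^{-3})$ iterations with any fixed order.

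## 6. Implementation issues and limitations

Beyond the work in (2)–(3), the rule needs one value of $f$ per trial and one extra projection per iteration. It stores the accumulator $g^t$ and the last checkpoint with its direction. Since every value of $\eta>f(x^0)$, $\mu$, $\bar\alpha$, and $N$ is allowed in Proposition 3.4(a), the tests can be made lenient and infrequent without losing that guarantee.

The results also bear on the choice of order. For boxes, simplices, and other polyhedra, reshuffling does not change the worst-case exponent. For a general convex set with $\zeta>0$, shuffling once and keeping that order has a strictly better exponent than reshuffling at every pass.

We have not optimized the dependence of the constants on $m$ and $\zeta$, for which [16] gives explicit estimates in the unconstrained case, and we report no numerical experiments. The lower bounds concern the iteration (2)–(3) with fixed $\zeta$ and bounded stepsizes. They do not apply to methods that use full gradients or variance reduction.

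## References

[1] A. Alacaoglu and H. Lyu, *Convergence of first-order methods for constrained nonconvex optimization with dependent data*, in Proc. 40th International Conference on Machine Learning, 2023.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[3] L. Condat and P. Richtárik, *Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent*, arXiv:2611.32428, 2026.

[4] D. Davis and D. Drusvyatskiy, *Stochastic model-based minimization of weakly convex functions*, SIAM J. Optim., 29 (2019), pp. 207–239.

[5] P. Dupuis and H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics Stochastics Rep., 35 (1991), pp. 31–62.

[6] E. M. Gafni and D. P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., 22 (1984), pp. 936–964.

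[7] L. Grippo, *A class of unconstrained minimization methods for neural network training*, Optim. Methods Software, 4 (1994), pp. 135–150.

[8] C. Josz and L. Lai, *Global stability of first-order methods for coercive tame functions*, arXiv:2308.00899.

[9] C. Josz, L. Lai, and X. Li, *Proximal random reshuffling under local Lipschitz continuity*, arXiv:2408.07182.

[10] P. Krejčí, *Evolution variational inequalities and multidimensional hysteresis operators*, in Nonlinear Differential Equations, Res. Notes Math. 404, Chapman & Hall/CRC, 1999, pp. 47–110.

[11] V. V. Mai and M. Johansson, *Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization*, in Proc. 37th International Conference on Machine Learning, 2020.

[12] O. L. Mangasarian and M. V. Solodov, *Serial and parallel backpropagation convergence via nonmonotone perturbed minimization*, Optim. Methods Software, 4 (1994), pp. 103–116.

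[13] K. Mishchenko, A. Khaled, and P. Richtárik, *Random reshuffling: Simple analysis with vast improvements*, in Advances in Neural Information Processing Systems 33, 2020.

[14] E. Pauwels, *Incremental without replacement sampling in nonconvex optimization*, arXiv:2007.07557.

[15] J. Qiu, X. Li, and A. Milzarek, *A new random reshuffling method for nonsmooth nonconvex finite-sum optimization*, arXiv:2312.01047.

[16] J. Qiu, B. Ma, and A. Milzarek, *Random reshuffling with momentum: Complexity bounds and last-iterate convergence*, arXiv:2404.18452, version of June 2026.

[17] R. Seccia, C. Coppola, G. Liuzzi, and L. Palagi, *Convergence of ease-controlled random reshuffling gradient algorithms under Lipschitz smoothness*, arXiv:2212.01848.

[18] M. V. Solodov, *Incremental gradient algorithms with stepsizes bounded away from zero*, Comput. Optim. Appl., 11 (1998), pp. 23–35.

[19] M. V. Solodov and S. K. Zavriev, *Error stability properties of generalized gradient-type algorithms*, J. Optim. Theory Appl., 98 (1998), pp. 663–680.

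[20] P. Tseng, *An incremental gradient(-projection) method with momentum term and adaptive stepsize rule*, SIAM J. Optim., 8 (1998), pp. 506–531.
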